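# A Short Proof of a Corrected Regret Bound for SGD-based Exploration in Generalized Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Wang and Yang stated that averaged mini-batch stochastic gradient descent (SGD) with action elimination has regret $O(d\sqrt{n\log(n/\delta)})$ with probability $1-\delta$. Read literally, their theorem is false: a two-action instance satisfies its assumptions and has linear regret. We give a short, complete proof of their inequality, with the same algorithm and the same formulas for its parameters, under two further conditions. The gradient at the true parameter must be centered and sub-Gaussian, and near-optimal actions must have non-negligible mass. The second condition holds for every finite action set, with a parameter that enters the unspecified constant of the bound. We show that neither condition can be deleted. The proof rests on one scalar exponential inequality and one summation by parts, and uses no random matrix theory.**

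## I. Introduction

In a parametric stochastic bandit, an agent learns an unknown vector while collecting rewards that depend on it. SGD is an attractive estimator here because its updates require no matrix inversion. Dong, Wang and Yang [1] combine averaged SGD with uniform sampling from a shrinking action set. Their Theorem 1 is a high-probability regret bound for this method. They give a three-step sketch and describe the analysis as requiring random matrix theory. The central claim, that the averaged iterate is within $\tilde O(t^{-1/2})$ of the true parameter, is not proved there.

Three obstacles stand in the way. First, the assumptions of [1] do not force the true parameter to minimize the expected loss, so SGD may converge to the wrong point. Second, single iterates have error of order $t^{-1/4}$, so the claimed rate requires cancellation in the average. Third, elimination changes the sampling distribution. The mean Hessian therefore moves with the data, whereas the classical analysis of averaging holds it fixed.

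This paper makes three contributions.

1) **Corrected statement.** The printed theorem cannot be proved verbatim. We prove its conclusion under the additional Assumptions 4 and 5, for $\delta\le1/2$, and specify what its constant depends on. Counterexamples show why corrections are needed.

2) **One scalar inequality.** A single recursion controls both the individual errors and the sum of their squares. It covers the whole step-size range of [1], with no projection or separate burn-in analysis.

3) **Telescoping Hessian drift.** Since the action sets are nested, the total movement of the mean Hessian is at most a multiple of the logarithm of the inverse surviving mass. This observation is all that adaptive sampling requires.

### A. Related Work

The closest work is [1], whose linear precursor is [2]. We know of no complete proof of the theorem in [1], so Table I also lists the nearest complete analyses of averaging.

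Those analyses concern a fixed mean operator. Durmus et al. [3] treat linear recursions through products of random matrices. Khodadadian and Zubeldia [4] treat nonlinear recursions, taking a concentration bound for the individual iterates as input. At step size $t^{-1/2}$, their nonlinear remainder contributes $\log(1/\delta)$ to the error, while [1] needs its square root.

**TABLE I. Routes to a high-probability bound on the averaged iterate.**

| Paper | Mean dynamics | Main input |
|---|---|---|
| [1] | Nonlinear, adaptive | Random matrix theory (sketch only) |
| [3] | Linear, fixed | Bounds on random matrix products |
| [4] | Nonlinear, fixed | A separate concentration theorem for the iterates |
| **This paper** | **Nonlinear, adaptive** | **Scalar inequality (7), proved here** |

Several ingredients below are borrowed. Linearizing and summing by parts is the method of Polyak and Juditsky [5], in the form used by Moulines and Bach [6]. Exponential-moment recursions for SGD appear in [7], [8], [9], and Lemma 1 is a variant of these. The Gaussian integral in its proof is used in [10]. Combining a crude and a refined bound on the average appears in [4]. The elimination argument follows the pattern of [11]. We have not seen the drift bound (12) used for this purpose, or the counterexamples of Section VI, elsewhere.

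## II. Preliminaries

Let $\mathcal D\subset\mathbb R^d$ be a compact action set with uniform probability measure $\nu$. At step $i$ the agent plays $x_i\in\mathcal D$, receives $y_i=r(\theta_\star,x_i)+\epsilon_i$, and forms a loss function $\ell_i:\mathbb R^d\to\mathbb R$.

As usual in a stochastic bandit, the law of $(y_i,\ell_i)$ given $x_i$ and the past depends only on $x_i$. This is implicit in the description of the samples as i.i.d. in [1]. We take all sets and functions to be measurable and all displayed maxima to be attained. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathcal H_i$ is the history before $x_i$ is drawn.

Assumptions 1–3 are those of [1].

**Assumption 1** (Reward function). *The parameter satisfies $\|\theta_\star\|\le S$, where $S>0$.*

**Assumption 2** (Noise). *Given $\mathcal H_i$, the noise $\epsilon_i$ is $\sigma$-sub-Gaussian.*

For an optimal action $x^*$, put $\Delta(x)=r(\theta_\star,x^*)-r(\theta_\star,x)$ and $\mathrm{Reg}(n)=\sum_{i\le n}\Delta(x_i)$.

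We use two textbook facts [12].

- *Hoeffding's lemma.* If $\mathbb EX=0$ and $|X|\le a$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2a^2/2}$.
- *Nets.* There is a set $\mathcal U$ of at most $5^d$ unit vectors with $\|z\|\le2\max_{u\in\mathcal U}\langle u,z\rangle$ for all $z\in\mathbb R^d$.

## III. Algorithm

**Assumption 3** (Loss function). *Each $\ell_i$ is $\mu$-strongly convex, with $L_G$-Lipschitz gradient and $L_H$-Lipschitz Hessian. Each $r(\cdot,x)$ is $L$-Lipschitz. These four constants are positive, and $\mathbb E\|\nabla\ell_i(\theta_\star)\|\le\mu\|\theta_\star\|$.*

In particular, for all $\theta$ and all actions $a,x$,

$$\|\nabla\ell_i(\theta)-\nabla\ell_i(\theta_\star)-\nabla^2\ell_i(\theta_\star)(\theta-\theta_\star)\|\le\tfrac{L_H}{2}\|\theta-\theta_\star\|^2,\tag{1}$$

$$\big|\,r(\theta,a)-r(\theta,x)-(\Delta(x)-\Delta(a))\,\big|\le2L\|\theta-\theta_\star\|.\tag{2}$$

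**Algorithm 1** (from [1]). The inputs are radii $\beta_t$, an integer batch size $B$, and step sizes $\eta_t=\eta_0t^{-\alpha}$. Start from $\|\theta_0\|\le S$, $\bar\theta_0=0$, $\mathcal A_0=\mathcal D$ and $\beta_0=S$. In round $t=1,\dots,T$:

1. Set
$$\mathcal A_t=\Big\{x\in\mathcal A_{t-1}:\max_{a\in\mathcal A_{t-1}}r(\bar\theta_{t-1},a)-r(\bar\theta_{t-1},x)\le2L\beta_{t-1}\Big\}.\tag{3}$$
2. Play $B$ independent draws from $\nu(\cdot\mid\mathcal A_t)$. Let $g_t$ be the average of their gradients $\nabla\ell_i(\theta_{t-1})$.
3. Set $\theta_t=\theta_{t-1}-\eta_tg_t$ and $\bar\theta_t=t^{-1}\sum_{s=1}^t\theta_s$.

If $\nu(\mathcal A_t)=0$, we keep the previous sampling distribution. This never happens on the high-probability event used below.

## IV. Main Theory

The first added condition makes precise the unbiasedness that [1] discusses in prose, and its use of $\sigma$ as the scale of the gradient noise.

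**Assumption 4** (Centered gradient). *For all $u\in\mathbb R^d$,*
$$\mathbb E\big[e^{\langle u,\nabla\ell_i(\theta_\star)\rangle}\mid\mathcal H_i\big]\le e^{\sigma^2\|u\|^2/2}.$$

The second concerns the action set. The set $\mathcal A_1$ is deterministic, and it contains $x^*$ by (2). Let $\mathcal N_t=\{x\in\mathcal A_1:\Delta(x)\le LS/t\}$.

**Assumption 5** (Near-optimal mass). *For some $\kappa\ge0$, we have $\nu(\mathcal N_t)\ge(2t)^{-\kappa d}$ for all $t\ge1$.*

As in [1], let $\lambda_*=\max_t\lambda_{\max}(\nabla^2\ell_t(\theta_\star))$, $\alpha=1/2$ and $\chi=\mu\eta_0/2$, and let $C_{\chi,\alpha}$ be any number with

$$C_{\chi,\alpha}\ge\int_1^\infty\exp\Big(-\chi\int_1^zx^{-1/2}dx\Big)dz=\frac1\chi+\frac1{2\chi^2}.\tag{4}$$

**Theorem 1.** *There is a constant $K_0=K_0(\mu,L_G,L_H,S,\kappa)$ with the following property. Suppose Assumptions 1–5 hold and $0<\delta\le1/2$. Run Algorithm 1 with $\alpha=1/2$, $B=\mu\sigma^2d/L_H^2$, a fixed $0<\eta_0\le1/\lambda_*$, and*

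$$\beta_t=C''_{\chi,\alpha}\sqrt{\frac{16dL_H^2}{t\mu^3}\log\frac t\delta},\qquad C''_{\chi,\alpha}=K_0C_{\chi,\alpha}.\tag{5}$$

*Then, for $n=TB$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(n)\le\frac{2\mu\sigma^2SLd}{L_H^2}+32\,\sigma C''_{\chi,\alpha}dL\sqrt{\frac n{\mu^2}\log\frac n\delta}.\tag{6}$$

Inequality (6) is the bound of [1], where the constant is described only by $C''_{\chi,\alpha}\asymp C_{\chi,\alpha}$. Our factor $K_0$ has no further dependence on $d,n,\delta,\sigma,L$ or $\eta_0$. Section VI shows that it cannot be an absolute constant.

**Example 1** (Action sets). Every finite $\mathcal D$ satisfies Assumption 5 with $\kappa=d^{-1}\log_2|\mathcal D|$, because $x^*\in\mathcal N_t$. Next, let $\mathcal D$ be a convex body in the ball of radius $L$, and let $r(\theta,x)=f(\theta^\top x)$ with $f$ 1-Lipschitz. Then $\mathcal A_1=\mathcal D$ and $\mathcal N_t\supseteq x^*+(\mathcal D-x^*)/(2t)$, so $\kappa=1$ works.

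**Example 2** (Losses). Suppose a pull reveals $z_i=W(x_i)\theta_\star+\text{noise}$, where $\mu I\preceq W(x)^\top W(x)\preceq L_GI$ and the noise is independent and $(\sigma/\sqrt{L_G})$-sub-Gaussian. Then $\ell_i(\theta)=\frac12\|W(x_i)\theta-z_i\|^2$ is strongly convex and satisfies Assumption 4. In contrast, the ridge losses of [1] have mean gradient $\mu\theta_\star$ at $\theta_\star$. They violate Assumption 4 unless $\theta_\star=0$, so we do not recover the ridge example of [1].

## V. Proof

Write $a\lesssim b$ if $a/b$ is bounded in terms of $\mu,L_G,L_H,S,\kappa$ only. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Put

$$e_t=\theta_t-\theta_\star,\quad\bar e_t=\bar\theta_t-\theta_\star,\quad Q_t=\sum_{s=0}^t\|e_s\|^2,\quad b_t=\log\frac{6t^2}\delta,\quad\Lambda_t=db_t.$$

Also put $m=\mu\eta_0$ and $p_t=\mu\eta_t/4$. Since $\lambda_*\ge\mu$, we have $m\le1$ and $p_t\le1/4$.

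### Step 1: Neighborhood construction

**Lemma 1.** *There are deterministic weights $w_t\gtrsim m\sqrt{t+1}$ such that $Y_t=d(w_t\|e_t\|^2-1)$ satisfies $Y_0\le0$ and*

$$\mathbb E_te^{Y_t}\le e^{(1-p_t)Y_{t-1}}.\tag{7}$$

*Proof.* Let $\xi_t$ be the batch average of $\nabla\ell_i(\theta_\star)$, and let $v=L_H^2/\mu$, so that $\sigma^2/B=v/d$. For $0\le a\le1/(4v)$,

$$\mathbb E_te^{\langle u,\xi_t\rangle}\le e^{v\|u\|^2/(2d)},\qquad\mathbb E_te^{ad\|\xi_t\|^2}\le(1-2av)^{-d/2}\le e^{2avd}.\tag{8}$$

The first bound follows from Assumption 4. The second follows by averaging the first over $u\sim N(0,2adI)$.

Assumption 3 gives $\langle g_t-\xi_t,e_{t-1}\rangle\ge\mu\|e_{t-1}\|^2$ and $\|g_t-\xi_t\|\le L_G\|e_{t-1}\|$. Hence

$$\|e_t\|^2\le(1-8p_t+2L_G^2\eta_t^2)\|e_{t-1}\|^2+Z_t,\qquad Z_t=2\eta_t^2\|\xi_t\|^2-2\eta_t\langle\xi_t,e_{t-1}\rangle.$$

If $w>0$ and $4vw\eta_t^2\le p_t$, then Cauchy–Schwarz and (8), with $a=4w\eta_t^2$, give

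$$\log\mathbb E_te^{dwZ_t}\le4dvw\eta_t^2\,(1+w\|e_{t-1}\|^2)\le dp_t(1+w\|e_{t-1}\|^2).$$

So (7) holds provided that

$$w_t\eta_t\le\frac\mu{16v}\qquad\text{and}\qquad w_t(1-7p_t+2L_G^2\eta_t^2)\le(1-p_t)w_{t-1}.$$

Since $\eta_t\le1/(\mu\sqrt t)$, we have $2L_G^2\eta_t^2\le p_t$ once $t\ge64(L_G/\mu)^4$. Thus some $K\ge0$, depending only on $L_G/\mu$, satisfies $2L_G^2\eta_t^2\le p_t+\frac K{t(t+1)}$ for all $t\ge1$. Take

$$w_t=c\,(1+m\sqrt t)\,e^{K/(t+1)},\qquad c=e^{-K}\min\Big\{\frac{\mu^2}{32v},\frac1{4S^2}\Big\}.$$

The first requirement holds because $w_t\eta_t\le2ce^K/\mu$. For the second, $w_t/w_{t-1}\le\exp(4p_t-\frac K{t(t+1)})$, so its left side is at most $e^{-2p_t}w_{t-1}\le(1-p_t)w_{t-1}$. Finally, $w_t\ge cm\sqrt{t+1}$, and $\|e_0\|\le2S$ gives $Y_0\le0$. ∎

We use (7) twice. Jensen's inequality and induction give $\mathbb Ee^{Y_t}\le1$. Iterated conditioning gives $\mathbb E\exp(Y_t+\sum_{s=1}^tp_sY_{s-1})\le1$. By Markov's inequality, each of these two exponents exceeds $b_t$ with probability at most $e^{-b_t}$. When neither does,

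$$\|e_t\|^2\lesssim\frac{1+b_t/d}{m\sqrt{t+1}},\qquad Q_t\lesssim\frac{\sqrt t+b_t}{m^2}.\tag{9}$$

The second bound uses $w_t\gtrsim m^2$, $p_sw_{s-1}\gtrsim m^2$ and $\sum_{s\le t}p_s\le\sqrt t$.

For a step $i$ in round $s$, let $H_s=\mathbb E_s\nabla^2\ell_i(\theta_\star)$, so that $\mu I\preceq H_s\preceq L_GI$. Define

$$\zeta_s=H_s^{-1}(g_s-\mathbb E_sg_s),\qquad M_t=\sum_{s=1}^t\zeta_s.$$

By (8), $\mathbb E_s\xi_s=0$. Thus $g_s-\mathbb E_sg_s$ equals $\xi_s$ plus a centered vector of norm at most $2L_G\|e_{s-1}\|$. For a unit vector $u$, Cauchy–Schwarz, (8) and Hoeffding's lemma give

$$\log\mathbb E_se^{\lambda\langle u,\zeta_s\rangle}\le K_1\lambda^2(1+\|e_{s-1}\|^2),\qquad K_1\lesssim1.$$

Hence $\mathbb E\exp(\lambda\langle u,M_t\rangle-K_1\lambda^2(t+Q_t))\le1$. Take $\lambda=\sqrt{\Lambda_t/t}$. Except with probability $e^{-b_t}$, this exponent is at most $b_t+d\log5\le2\lambda^2t$ for all $u\in\mathcal U$, and then

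$$\|M_t\|\lesssim\sqrt{\Lambda_t/t}\,(t+Q_t).\tag{10}$$

Since $3\sum_te^{-b_t}<\delta$, the event $\mathcal E$ that (9) and (10) hold for all $t\ge1$ has probability at least $1-\delta$. The rest of the proof is deterministic and takes place on $\mathcal E$.

**Lemma 2.** *If $\nu(\mathcal A_t)\ge(2t)^{-\kappa d}$, then $\|\bar e_t\|\lesssim m^{-2}\sqrt{\Lambda_t/t}$.*

*Proof.* If $\Lambda_t\ge\sqrt t$, then $\|\bar e_t\|^2\le Q_t/t\lesssim m^{-2}\Lambda_t/t$, which suffices. Assume that $\Lambda_t<\sqrt t$, so $Q_t\lesssim m^{-2}\sqrt t$.

We first bound the drift of the Hessian. The matrix $H_s$ is the average over $\mathcal A_s$ of the fixed function $x\mapsto\mathbb E[\nabla^2\ell_i(\theta_\star)\mid x_i=x]$. With $\omega=\nu(\mathcal A_{s+1})/\nu(\mathcal A_s)$, nesting gives $H_s=\omega H_{s+1}+(1-\omega)H'$ for some $0\preceq H'\preceq L_GI$. So $\|H_{s+1}-H_s\|\le L_G(1-\omega)\le L_G\log(1/\omega)$. The logarithms telescope:

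$$\sum_{s=1}^{t-1}\|H_{s+1}-H_s\|\le L_G\log\frac1{\nu(\mathcal A_t)}\lesssim d\log(2t).\tag{11}$$

In particular, for $P_s=(\eta_sH_s)^{-1}-I$, the identity $H_{s+1}^{-1}-H_s^{-1}=H_{s+1}^{-1}(H_s-H_{s+1})H_s^{-1}$ gives

$$\sum_{s=1}^{t-1}\frac{\|P_{s+1}-P_s\|}{s^{1/4}}\lesssim\frac1m\sum_{s=1}^{t-1}\big(s^{-3/4}+s^{1/4}\|H_{s+1}-H_s\|\big)\lesssim\frac{t^{1/4}d\log(2t)}m.\tag{12}$$

By (1), $H_s^{-1}g_s=e_{s-1}+\zeta_s+\rho_s$ with $\|\rho_s\|\lesssim\|e_{s-1}\|^2$. As $\eta_sg_s=e_{s-1}-e_s$, this reads $e_s=P_s(e_{s-1}-e_s)-\zeta_s-\rho_s$. Summing by parts,

$$t\bar e_t=\underbrace{P_1e_0-P_te_t+\sum_{s=1}^{t-1}(P_{s+1}-P_s)e_s}_{R_t}-M_t-\sum_{s=1}^t\rho_s.$$

By (10) and the bound on $Q_t$, the last two terms have norm $\lesssim m^{-2}\sqrt{t\Lambda_t}$. By (9), (12), $\|e_0\|\le2S$ and $\|P_s\|\lesssim\sqrt s/m$,

$$\|R_t\|^2\lesssim m^{-3}\sqrt t\;d^2\log^2(2t)\Big(1+\frac{b_t}d\Big)\le m^{-3}\sqrt t\,\Lambda_t\big(\Lambda_t+\log^2(2t)\big)\lesssim m^{-3}t\Lambda_t.$$

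Here we used $d\log(2t)\le\Lambda_t<\sqrt t$ and $\log^2(2t)\lesssim\sqrt t$. Adding the three bounds and dividing by $t$ proves the lemma. ∎

Now $C_{\chi,\alpha}\ge m^{-2}\ge1$ by (4), and $b_t\le4\log(t/\delta)$ because $\delta\le1/2$. We may therefore fix $K_0$ so large that, for every $t\ge1$,

$$\beta_t\ge S/t,\qquad\text{and}\qquad\nu(\mathcal A_t)\ge(2t)^{-\kappa d}\ \Longrightarrow\ \|\bar e_t\|\le\beta_t/2.\tag{13}$$

### Step 2: Action elimination

We show by induction that $\mathcal N_t\subseteq\mathcal A_t$. This holds for $t=1$ by definition. If it holds for $t$, then Assumption 5 and (13) give $\|\bar e_t\|\le\beta_t/2$. For $x\in\mathcal N_{t+1}\subseteq\mathcal A_t$ and any action $a$, (2) yields

$$r(\bar\theta_t,a)-r(\bar\theta_t,x)\le LS/t+L\beta_t\le2L\beta_t.$$

So $x\in\mathcal A_{t+1}$. It follows that $x^*\in\mathcal A_t$ and $\|\bar e_t\|\le\beta_t/2$ for all $t\ge1$.

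### Step 3: Regret bound

For $x\in\mathcal A_{t+1}$, taking $a=x^*$ in (2) and (3) gives $\Delta(x)\le2L\beta_t+2L\|\bar e_t\|$. This is at most $4LS$ for $t=0$ and at most $3L\beta_t$ afterwards. Since $\beta_t\le\beta_T\sqrt{T/t}$ for $1\le t\le T$, and $S\le T\beta_T$,

$$\mathrm{Reg}(n)\le4LSB+6LBT\beta_T\le2LSB+8Ln\beta_T.$$

Finally, $B=\mu\sigma^2d/L_H^2$ gives $\beta_T=4C''_{\chi,\alpha}(\sigma d/\mu)\sqrt{\log(T/\delta)/n}$. Substituting both expressions and using $T\le n$ proves (6). ∎

## VI. Counterexamples

This section justifies the changes to the statement. The proof above does not use it.

**Proposition 1** (Assumption 4 cannot be deleted). *There is an instance satisfying Assumptions 1–3 and 5 on which, for any radii $\beta_t\ge0$, $\mathrm{Reg}(n)\ge n/2$ with probability at least $1-e^{-n/8}$. Thus the printed theorem of [1] fails for every value of its constant.*

*Proof.* Take $\mathcal D=\{-1,1\}$, $r(\theta,x)=x(\theta-3)$, $\theta_\star=S=4$, and independent uniform signs $\epsilon_i$. Use the ridge loss

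$$\ell_i(\theta)=\tfrac12(r(\theta,x_i)-y_i)^2+\tfrac12\theta^2,\qquad\ell_i'(\theta)=2\theta-4-x_i\epsilon_i.$$

The assumptions hold with $\mu=L_G=\lambda_*=2$, $L=\sigma=\kappa=1$ and $L_H=\sqrt2$. In particular, $\mathbb E|\ell_i'(\theta_\star)|=4\le\mu|\theta_\star|$. Both the reward noise and the gradient noise have standard deviation 1, and $B=1$. With $\eta_0=1/2$,

$$\theta_t=(1-t^{-1/2})\theta_{t-1}+t^{-1/2}(2+x_t\epsilon_t/2)\le5/2\qquad(t\ge1).$$

So action $-1$ always looks best and is never eliminated. Each step plays it with conditional probability at least $1/2$, at cost 2. Hoeffding's bound for a binomial variable finishes the proof. ∎

**Remark 1** (The constant and the range of $\delta$). Remove the ridge term from this example. Assumptions 1–5 then hold with $\mu=1$ and $L_H=B^{-1/2}$, for any integer $B\ge1$. With $\theta_0=0$ and $\eta_0=1/2$, we have $\theta_1\le5/2$. The optimal action is therefore surely eliminated in round 2 if $8C''_{\chi,\alpha}\sqrt{\log(1/\delta)/B}<1$. Hence $C''_{\chi,\alpha}$ cannot depend on $\chi$ and $\alpha$ alone, and $\delta$ must be bounded away from 1.

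**Proposition 2** (Assumption 5 cannot be deleted). *Fix $d=\mu=B=1$, $S=L=L_G=L_H=\sigma=2$ and $\eta_0=1/2$. There is $\delta\in(0,1/3]$ such that, for every value of $C''_{\chi,\alpha}>0$, some finite instance satisfying Assumptions 1–4 has linear regret with probability greater than $\delta$.*

*Proof.* We construct a biased process and then make elimination reproduce it. For $\delta\le1/3$, the thresholds $\tau_t=2L\beta_t$ decrease strictly to zero on $t\ge1$. Fix $k\ge4$ with $\tau_{k-1}<\tau_0$.

*The process.* Choose numbers $a_t\in[1/2,1]$ that are linearly independent over the algebraic numbers. Let $\epsilon_t=\pm a_t$ with independent uniform signs. Set $e_t=0$ for $t\le k$, and afterwards

$$e_t=(1-\eta_th_t)e_{t-1}+\eta_th_t\epsilon_t,\qquad h_t=1+\mathbf 1\{e_{t-1}<0\}.\tag{14}$$

Then $|e_t|\le1$. The recursion $\mathbb Ee_t^2\ge(1-2/\sqrt t)\mathbb Ee_{t-1}^2+1/(16t)$ gives $\mathbb Ee_t^2\ge1/(64\sqrt t)$ for large $t$. The proof of Lemma 1 applies to (14), and $\mathbb Ee^{Y_t}\le1$ gives $\mathbb Ee_t^4=O(1/t)$. Hölder's inequality then gives $\mathbb E|e_t|=\Omega(t^{-1/4})$.

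Since $2h_{t+1}e_t=3e_t-|e_t|$,

$$3\mathbb Ee_t-\mathbb E|e_t|=2(\mathbb Ee_t-\mathbb Ee_{t+1})/\eta_{t+1}.$$

By summation by parts, the right side sums to $O(\sqrt N)$ over $t\le N$. Hence $\mathbb E\bar e_N=\Omega(N^{-1/4})$ for large $N$, while $\mathbb E\bar e_N^2=O(N^{-1/2})$, both with absolute constants. The Paley–Zygmund inequality, applied to the positive part of $\bar e_N$, gives absolute $c_*,p_*>0$ with $\mathbb P(\bar e_N\ge c_*N^{-1/4})\ge p_*$ for all large $N$.

As $p_*$ does not depend on $k$, we may take $\delta=p_*/3$. Fix a large $N$ with $c_*N^{-1/4}>2\tau_N$. Note also that $\bar e_{t-1}$ is a combination of the earlier $\epsilon_s$, $s>k$, with positive algebraic coefficients. Its value therefore determines their signs, and hence $h_t$.

*The instance.* Let $\theta_0=\theta_\star=2$ and $u=\theta-2$. Each action $x$ has a curvature $h(x)\in\{1,2\}$, symmetric noise $\pm a(x)$, and reward function $r(\theta,x)=u-\varphi_x(u)$ with $\varphi_x$ 1-Lipschitz. Its loss is $\frac12h(x)(u-y-\varphi_x(0))^2=\frac12h(x)(u-\epsilon)^2$. For a large integer $J$ and a small $\gamma\in(0,\tau_N)$, the actions are as follows.

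- Two noiseless actions of curvature 1: $x^\circ$ with $\varphi=0$, and $x^*$ with $\varphi(u)=\max(u,0)-\gamma$.
- An initial group of $J^{N+1-k}$ noiseless actions of curvature 1, with constant $\varphi\in(\tau_k,\tau_{k-1})$.
- For $k<t\le N$ and $h\in\{1,2\}$, a group $(t,h)$ of $J^{N+1-t}$ actions with curvature $h$ and noise $\pm a_t$. Their common $\varphi$ is a small perturbation of the constant $\tau_{t-1}$, with range in a closed subinterval of $(\tau_t,\tau_{t-2})$. At each of the finitely many values of $\bar e_{t-1}$ under (14), it is below $\tau_{t-1}$ if $h=h_t$ and above it otherwise.

Assumptions 1–4 hold, since the gradient at $\theta_\star$ is symmetric and bounded by 2.

Through round $N+1$, the action $x^\circ$ survives, and the estimated gap of every grouped action lies in $[\varphi,\varphi+\gamma]$. For small $\gamma$, the initial group thus survives exactly through round $k$. While the run follows (14), the largest surviving group in round $t>k$ is $(t,h_t)$. In each of the first $N$ rounds, the largest group holds a fraction $1-O(1/J)$ of the surviving actions.

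For large $J$, the run therefore agrees with (14) through round $N$, except with probability $p_*/2$. So with probability at least $p_*/2>\delta$, we have $\bar e_N>2\tau_N$, and $x^*\notin\mathcal A_{N+1}$. Every later step costs at least $\gamma$. ∎

## VII. Conclusion

The regret bound of Dong, Wang and Yang fails under its printed assumptions. It holds once the gradient at the true parameter is centered and sub-Gaussian and the constant accounts for the problem parameters, including the mass of near-optimal actions. The proof needs one scalar recursion, a standard martingale estimate, and a summation by parts in which the Hessian drift telescopes. Centered gradients and strong convexity of every sample loss are restrictive together: they exclude the ordinary least-squares and ridge losses for linear bandits with $d\ge2$. That setting is not settled here.
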